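# Worst-Case Play in a Two-Player Resource-Sharing Game: Smaller Mixtures, Fewer Samples, and Correlated Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players observe different subsets of $n$ random rewards, pick one resource each, and split its reward if their picks coincide. For independent rewards, Wijewardena and Neely constructed a mixture of threshold strategies whose worst-case expected utility is within $\varepsilon$ of optimal. For rewards in $[0,1]$, their bound calls for $O(n^2/\varepsilon^2)$ samples and as many strategies. We improve this bound and also treat correlated rewards, which they left open. We quote our results for rewards in $[0,1]$, although the upper bounds need only second moments.

For independent rewards with known means, $O(1/\varepsilon^2)$ samples and $O(\min\{n,1/\varepsilon\})$ threshold strategies suffice, with absolute constants. Both orders are optimal. For correlated rewards, the $1/\varepsilon^2$ rate persists, with a distribution-dependent constant, if the player can evaluate conditional means and a square-integrable density ratio. For an arbitrary joint law accessed only by conditional sampling, $2^{O(1/\varepsilon)}\log(2n)$ samples suffice in expectation. In that model $2^{\Omega(1/\varepsilon)}$ samples are necessary even when $n=2$.

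## I. Introduction

We study the game introduced by Wijewardena and Neely [1]. Resource $k\in\{1,\dots,n\}$ carries a non-negative random reward $W_k$. Players A and B simultaneously pick one resource each. A player who is alone on a resource collects its reward, and two players on the same resource collect half each. Before deciding, each player sees some of the rewards. One may think of two transmitters that have measured different channels. Since B might be a jammer, A wants the largest expected utility that it can guarantee against every strategy of B.

The main theorem of [1] (Theorem 4 there) assumes independent rewards with finite variances. It uses $T$ samples to build a mixture of $T$ threshold strategies. Its error bound includes the terms $D_1/V+\alpha D_3/(VT)$, where the tuning parameters satisfy $\alpha\ge V^2$. For rewards in $[0,1]$ with means bounded away from zero, $D_1$ and $D_3$ have order $n$. The bound therefore certifies accuracy $\varepsilon$ only when $T$ has order $n^2/\varepsilon^2$. No converse is given, and the conclusion of [1] asks for an algorithm that handles correlated rewards.

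Let $\rho^2$ be an upper bound on $\mathbb E\{\max_k W_k^2\}$. One can take $\rho=1$ for rewards in $[0,1]$, and $\rho^2=\sum_k\mathbb E\{W_k^2\}$ in general. Our contributions are the following.

- Under the assumptions of [1], $2T$ samples give a mixture of at most $K$ threshold strategies with error at most $6\rho/\sqrt T+2\rho/K$. The second term vanishes when $K>n$ (Theorem 1). The resulting sample count and mixture size are optimal up to absolute constants in the worst case (Theorem 4).
- For correlated rewards, we obtain error $O(1/\sqrt T)$ in polynomial time. This requires that A can evaluate conditional means and a square-integrable density ratio of the two observations. The constant depends on that ratio (Theorem 2).
- For any joint law with finite second moments, $2^{O(\rho/\varepsilon)}\log(2n)$ conditional samples in expectation give error $\varepsilon\le\rho$, using $O(\rho/\varepsilon)$ pure strategies (Theorem 3).
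- When conditional sampling is the only access to the joint law, the order of this exponent is optimal, already for two resources (Theorem 5).

### A. Background and Related Work

The sequel [2] allows more players and studies bandit feedback, but its players see no rewards before acting. Zero-sum Bayesian games with continuous types have been solved by discretizing the types under regularity assumptions [3]. For finite matrix games, random sampling gives $\varepsilon$-optimal mixtures of size $O(\varepsilon^{-2}\log m)$ against $m$ opposing actions [4].

Our first algorithm keeps the threshold strategies and auxiliary variables of [1] and analyzes them as a stochastic saddle-point method [5], [6]. To shrink mixtures we use balanced sampling [7] and systematic sampling [8]. Our second algorithm combines density weighting, as in Rust [9], with optimistic online learning [10].

The closest precedents for the third algorithm are due to Zhang and Jaillet [11] and to Cetin, Chen and Goldberg [12]. They evaluate a gradient method recursively, only at the observed information. They treat multistage programs, with costs per stage of $\exp(O(1/\varepsilon^2))$ and $\exp(\mathrm{poly}(1/\varepsilon))$, respectively. We apply their idea to continuous-time no-regret dynamics [13], which we evaluate by the multilevel Picard method [14]. Exponentially distributed times appear in that method in [15]. Here they keep the exponent linear in the time horizon.

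The last converse uses the percolation view of broadcasting on trees [16]. Related exponential query lower bounds are known for matchings [17] and graph spectra [18]. Our proofs do not rely on the theorems of these papers.

### B. Notation

We write $[i:j]=\{i,\dots,j\}$ and use $\odot$ for the entrywise product. The probability simplex in $\mathbb R^n$ is $\mathcal I$, its vertices are $e_k$, and $\Pi$ is the Euclidean projection onto it. Ties in $\arg\max$ go to the smallest index.

## II. Formulation

Let $\mathcal A$, $\mathcal B$ and $\mathcal C$ be the sets of resources seen only by A, only by B, and by neither player. Their reward vectors are $X$, $Y$ and $V$. As in [1], everything is conditioned on the rewards that both players see. These are then constants, and we include them in $\mathcal C$. Let $P$ be the law of $W$ and put $E_k=\mathbb E\{W_k\}$. Player A knows a number $\rho>0$ with $\mathbb E\|W\|_\infty^2\le\rho^2$.

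Strategies are Borel maps $a(X)\in\mathcal I$ and $b(Y)\in\mathcal I$ that give the choice probabilities. A pure strategy takes values in the vertices, and a mixture is a convex combination of strategies. Define

$$
u(a,b)=\mathbb E\Big\{\sum_k W_k\,a_k(X)\big(1-\tfrac12 b_k(Y)\big)\Big\},\qquad F(a)=\inf_b u(a,b),\qquad f^{\rm opt}=\sup_aF(a).
$$

An algorithm returns a random strategy $\hat a$. We distinguish

$$
\text{loss}=f^{\rm opt}-\mathbb E\{F(\hat a)\},\qquad \text{weak loss}=f^{\rm opt}-F(\mathbb E\{\hat a\}).
$$

Since $F$ is concave, the weak loss is at most the loss. The weak loss is the quantity bounded in [1]. The loss lets B learn the computed mixture before responding, which makes the size of the mixture a real constraint. Our upper bounds hold for the loss, and our sampling lower bounds hold even for the weak loss.

The following lemma, valid for every $P$, converts one kind of guarantee into the other.

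**Lemma 1.** *Suppose a randomized procedure, on input $x$, outputs a resource with distribution $a(x)$. For every integer $K\ge1$, $K^2$ independent runs define a random equiprobable mixture $\hat a$ of $K$ pure strategies with $\mathbb E\{F(\hat a)\}\ge F(a)-\rho/K$.*

*Proof:* See Appendix A. ∎

## III. Worst-Case Expected Utility

### A. Independent observations

In this subsection $X$, $Y$ and $V$ are mutually independent. Dependence inside each of these vectors is allowed. As in [1], player A knows the means $E_k$ and can sample $X$ and $Y$. Rescale the rewards so that $\rho=1$, and set

$$
(\Gamma_k,\Omega_k,v_k)=\begin{cases}(W_k,\,1,\,1)&k\in\mathcal A,\\ (1,\,W_k,\,E_k)&k\in\mathcal B,\\ (1,\,E_k,\,E_k)&k\in\mathcal C.\end{cases}
$$

The *threshold strategy* with parameter $Q\in\mathbb R^n$ picks $\arg\max_kQ_k\Gamma_k$. This is the class used in [1].

Put $\phi(a)=\mathbb E\{\Gamma\odot a(X)\}$ and $\psi(b)=\mathbb E\{\Omega\odot b(Y)\}$. Independence gives

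$$
u(a,b)=v^\top\phi(a)-\tfrac12\phi(a)^\top\psi(b),\qquad F(a)=v^\top\phi(a)-\tfrac12\mathbb E\max_k\Omega_k\phi_k(a).\tag{1}
$$

Both $\mathbb E\|\Gamma\|_\infty^2$ and $\mathbb E\|\Omega\|_\infty^2$ are at most $2$. Hence $\phi(a)$ and $\psi(b)$ have $\ell_1$ norm at most $\sqrt2$, and they belong to
$$\mathcal K=\{z\ge0:\|z\|_2\le\sqrt2\}.$$
The projection $\Pi_{\mathcal K}$ sets negative entries to zero and then rescales if necessary.

The algorithm has two phases. The second uses the following lemma.

**Lemma 2.** *Let $z_1,\dots,z_T\in\mathbb R^n_{\ge0}$ have average $\bar z$, and let $K\ge2$. One can sample, in polynomial time, a probability vector $w\in\mathbb R^T$ with at most $K$ non-zero entries such that $\mathbb E\{w_t\}=1/T$ for all $t$ and, surely,*
$$
\Big(\sum_tw_tz_t\Big)_k\le\bar z_k+\frac{2\|\bar z\|_1}{K}\mathbf 1_{\{K\le n\}}\quad\text{for all }k.
$$

*Proof:* See Appendix B. ∎

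**Algorithm 1.** Set $\eta=1/\sqrt{2T}$ and $\lambda_1=\gamma_1=0$.

1. For $t\in[1:T]$:
   - Let $a_t$ be the threshold strategy with $Q=v-\lambda_t/2$. Let $b_t$ be the strategy of B that picks $\arg\max_k\gamma_{t,k}\Omega_k$.
   - On a fresh sample, compute $\hat\phi_t=\Gamma\odot a_t(X)$ and $\hat\psi_t=\Omega\odot b_t(Y)$.
   - Set $\gamma_{t+1}=\Pi_{\mathcal K}(\gamma_t+\eta(\lambda_t-\hat\psi_t))$ and $\lambda_{t+1}=\Pi_{\mathcal K}(\lambda_t+\eta(\hat\phi_t-\gamma_t))$.
2. Draw one further batch of $T$ samples. For each $t$, let $z_t$ be the batch average of $\Gamma\odot a_t(X)$. Draw $w$ by Lemma 2 and return $\hat a=\sum_tw_ta_t$.

The vector $v$, whose norm can have order $\sqrt n$, enters only through $Q$ and never appears in a gradient step. Each sampled vector has at most one non-zero entry. These two facts remove the factor $n$.

**Theorem 1.** *Let $X,Y,V$ be mutually independent, with known means. For integers $T\ge1$ and $K\ge2$, Algorithm 1 uses $2T$ samples and returns a mixture of at most $K$ threshold strategies with*
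$$
f^{\rm opt}-\mathbb E\{F(\hat a)\}\le\frac{6\rho}{\sqrt T}+\frac{2\rho}{K}\mathbf 1_{\{K\le n\}}.
$$
*The first phase alone takes $O(nT)$ operations, and $\bar a=\frac1T\sum_ta_t$ has loss at most $4\rho/\sqrt T$.*

*Proof:* Take $\rho=1$. Write $\phi_t=\phi(a_t)$ and $\psi_t=\psi(b_t)$. These are the conditional means of $\hat\phi_t$ and $\hat\psi_t$ given the past.

Let $a,b$ be any strategies, with vectors $\phi,\psi$. Since $a_t$ and $b_t$ maximize pointwise,
$$
(v-\lambda_t/2)^\top(\phi-\phi_t)\le0,\qquad\gamma_t^\top(\psi_t-\psi)\ge0.
$$
Together with (1), this gives
$$
\begin{aligned}
2[u(a,b_t)-u(a_t,b)]&\le\lambda_t^\top(\phi-\phi_t)-\phi^\top\psi_t+\phi_t^\top\psi+\gamma_t^\top(\psi_t-\psi)\\
&=(\lambda_t-\psi_t)^\top(\phi-\gamma_t)+(\phi_t-\gamma_t)^\top(\psi-\lambda_t).
\end{aligned}\tag{2}
$$

Suppose $\zeta_1=0$ and $\zeta_{t+1}=\Pi_{\mathcal K}(\zeta_t+\eta h_t)$. Expanding $\|\zeta_{t+1}-\zeta\|_2^2\le\|\zeta_t+\eta h_t-\zeta\|_2^2$ and summing yields
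$$
\sup_{\zeta\in\mathcal K}\sum_th_t^\top(\zeta-\zeta_t)\le\frac1\eta+\frac\eta2\sum_t\|h_t\|_2^2.\tag{3}
$$
In both updates of the algorithm, $h_t$ is a difference of non-negative vectors, so $\mathbb E\|h_t\|_2^2\le2+2$. Thus the right side of (3) has mean at most $2\sqrt{2T}$.

Fix $a$. Sum (2) over $t$, take the supremum over $b$, and take expectations. On the right, replace $\phi_t,\psi_t$ by $\hat\phi_t,\hat\psi_t$. All the resulting correction terms have mean zero except $\psi^\top\sum_t(\phi_t-\hat\phi_t)$. Martingale differences are orthogonal, so the supremum of this term over $\mathcal K$ has mean at most $\sqrt2\sqrt{2T}$. Using (3) twice and $u(a,b_t)\ge F(a)$, we obtain
$$
2T\big(F(a)-\mathbb E\{F(\bar a)\}\big)\le4\sqrt{2T}+2\sqrt T.
$$
Hence $\bar a$ has loss at most $(2\sqrt2+1)/\sqrt T$.

Now consider the second phase. We have $\mathbb E\|z_t-\phi_t\|_2\le\sqrt{2/T}$ and $\mathbb E\|\bar z\|_1\le\sqrt2$. By Lemma 2, every entry of $\phi(\hat a)-\phi(\bar a)$ is at most
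$$
D=\frac{2\|\bar z\|_1}{K}\mathbf 1_{\{K\le n\}}+\sum_t\Big(w_t+\frac1T\Big)\|z_t-\phi_t\|_2.
$$
Given all the samples, $w_t$ has mean $1/T$. Therefore the linear term in (1) is preserved in expectation, and
$$
\mathbb E\{F(\bar a)-F(\hat a)\}\le\frac{\sqrt2}{2}\,\mathbb E\{D\}\le\frac2K\mathbf 1_{\{K\le n\}}+\frac2{\sqrt T}.
$$
The theorem follows because $2\sqrt2+3<6$. ∎

The second phase costs $O(nT^2)$ operations in addition to the linear algebra of Lemma 2. Its weights need not be equal.

### B. Correlated rewards with a known density ratio

Threshold strategies are insufficient under correlation. Take $\mathcal A=\{1\}$, $\mathcal C=\{2,3\}$ and $W=(\xi/10,\xi,1-\xi)$ for a fair bit $\xi$. Player A can always pick the unit reward, which guarantees $3/4$. A threshold strategy uses at most one of resources 2 and 3, so no mixture of them earns more than $0.55$. From now on we therefore allow general pure strategies.

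We will use the convex function $\Psi(\theta)=\max_{p\in\mathcal I}\{p^\top\theta-\frac12\|p\|_2^2\}$. Its gradient is the 1-Lipschitz map $\Pi$. Since $\Psi(0)\le0$,
$$
\Psi(\theta)-\Psi(0)\ge p^\top\theta-\tfrac12\qquad\text{for all }p\in\mathcal I.\tag{4}
$$

Suppose the law of $(X,Y)$ has a density $\kappa$ with respect to $P_X\otimes P_Y$. Suppose also that A can evaluate
$$
r(x)=\mathbb E\{W\mid X=x\},\qquad h(x,y)=\kappa(x,y)\,\mathbb E\{W\mid X=x,Y=y\},
$$
and knows $\rho_*\in(0,\infty)$ with $\iint\|h\|_\infty^2\,dP_X\,dP_Y\le\rho_*^2$. For rewards in $[0,1]$, this integral is at most $1+\chi^2(P_{XY}\|P_X\otimes P_Y)$.

Draw independent samples $(X_t,Y_t)$ for $t\in[1:T]$. With $\eta=2/(\rho_*\sqrt T)$, define
$$
a_t(x)=\Pi\Big(\eta t\,r(x)-\frac\eta2\sum_{s<t}h(x,Y_s)\odot b_s(Y_s)\Big),\qquad
b_t(y)=\Pi\Big(\frac\eta2\sum_{s<t}h(X_s,y)\odot a_s(X_s)\Big).
$$
Computing $\bar a(x)=\frac1T\sum_ta_t(x)$ takes $O(T^2)$ evaluations of $r$, $h$ and $\Pi$.

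**Theorem 2.** *Under the assumptions of this subsection, $\bar a$ has loss at most $3\rho_*/(2\sqrt T)$. It can be replaced by an equiprobable mixture of $K$ pure strategies at an additional loss of at most $\rho/K$.*

*Proof:* For vectors $r,g_1,\dots,g_T$, put $\theta_t=\eta\sum_{s\le t}(r+g_s)$ and $p_t=\Pi(\theta_{t-1}+\eta r)$. Smoothness and convexity of $\Psi$ at $\theta_{t-1}+\eta r$ give
$$
\Psi(\theta_t)-\Psi(\theta_{t-1})\le\eta\,p_t^\top(r+g_t)+\tfrac{\eta^2}2\|g_t\|_2^2.
$$
Summing and using (4), we get
$$
\sum_t(r+g_t)^\top(p-p_t)\le\frac1{2\eta}+\frac\eta2\sum_t\|g_t\|_2^2\qquad\text{for all }p\in\mathcal I.\tag{5}
$$

Fix $a$. Apply (5) at each $x$, with $r=r(x)$, $p=a(x)$ and $g_t=-\frac12h(x,Y_t)\odot b_t(Y_t)$. Integrate over $x$ and take expectations. The sample $Y_t$ is independent of the functions $a_t,b_t$, and $\mathbb E\int\|g_t\|_2^2\,dP_X\le\rho_*^2/4$. Hence
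$$
\mathbb E\sum_t[u(a,b_t)-u(a_t,b_t)]\le\tfrac12\rho_*\sqrt T.
$$

For B, apply (5) at each $y$, with $r=0$ and $g_t=\frac12h(X_t,y)\odot a_t(X_t)$. Let $\bar g_t$ be the conditional mean of $g_t$ given the past. Then
$$u(a_t,b_t)-u(a_t,b)=\int\bar g_t^\top(b-b_t)\,dP_Y.$$
Replacing $\bar g_t$ by $g_t$ in the sum over $t$ creates a mean-zero term involving $b_t$. It also creates a term bounded, uniformly in $b$, by $\int\|\sum_t(\bar g_t-g_t)\|_2\,dP_Y$, whose mean is at most $\rho_*\sqrt T/2$. Thus
$$
\mathbb E\sup_b\sum_t[u(a_t,b_t)-u(a_t,b)]\le\rho_*\sqrt T.
$$
Adding the two bounds proves the first claim. The second follows from Lemma 1, applied conditionally on the samples. ∎

### C. Solving the general case

We now assume nothing about $P$ beyond the bound $\rho$. Player A has a *conditional sampler*. A call with input $x$ returns an independent draw from $P(\cdot\mid X=x)$, and a call with input $y$ returns one from $P(\cdot\mid Y=y)$. Borel versions of these laws are fixed. Calls may be made after A has observed $X$.

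Rescale so that $\rho=1$, and fix an integer $H\ge1$.

#### 1) An auxiliary game with bounded rewards

Define
$$
W'_k=\min\{W_k,H\},\qquad m(W)=\max\{1,\|W'\|_\infty\},\qquad R=W'/m(W)\in[0,1]^n.
$$
Let $\mu=\mathbb E\{m(W)\}\le\sqrt2$ and $d\tilde P=m\,dP/\mu$. Let $\tilde u$ be the expected utility when $W\sim\tilde P$, the observations are $X$ and $Y$, and the rewards paid are $R$. Since $\max\{w-H,0\}\le w^2/(4H)$,
$$
0\le u(a,b)-\mu\,\tilde u(a,b)\le\frac1{4H}.\tag{6}
$$
To draw a conditional sample from $\tilde P$, call the sampler repeatedly and accept each answer with probability $m(W)/H$. This takes at most $H$ calls in expectation.

Let $L=\lceil H^2\ln(2n)\rceil$. Given $W\sim\tilde P$, let $r$ be the average of $R$ over $L$ fresh samples from $\tilde P(\cdot\mid X)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$
\tilde{\mathbb E}\big\|r-\tilde{\mathbb E}\{R\mid X\}\big\|_\infty\le\sqrt{\ln(2n)/(2L)}\le1/H.
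$$
We let A use $r$ as private randomness. For a Borel rule $a(x,r)\in\mathcal I$, define
$$
\hat u(a,b)=\tilde{\mathbb E}\Big\{r^\top a(X,r)-\tfrac12\sum_kR_k\,a_k(X,r)\,b_k(Y)\Big\}.
$$
Averaging over $r$ given $X$ turns $a$ into an ordinary strategy $a^\circ$. Since $r$ and $W$ are independent given $X$,
$$
|\hat u(a,b)-\tilde u(a^\circ,b)|\le1/H.\tag{7}
$$

A *state* $z$ is either an A-state $(x,r)$, for which $r(z)=r$, or a B-state $y$, for which $r(z)=0$. A *transition* from $z$ produces a new state $z'$ and a vector $d$ as follows.

- From $(x,r)$, draw $W\sim\tilde P(\cdot\mid X=x)$. Return $z'=Y$ and $d=-R/2$.
- From $y$, draw $W\sim\tilde P(\cdot\mid Y=y)$ and then a fresh $r$ given $X$. Return $z'=(X,r)$ and $d=R/2$.

We write $\mathbb E_z$ for expectation over a transition from $z$. Always $\|d\|_\infty\le1/2$.

#### 2) Continuous-time dynamics

For $0\le t\le H$, consider the system
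$$
g_t(z)=\int_0^t\mathbb E_z\{d\odot\pi_s(z')\}\,ds,\qquad\pi_t(z)=\Pi\big(t\,r(z)+g_t(z)\big).\tag{8}
$$
The induced map on bounded Borel functions $g$ contracts the norm $\sup_{t,z}e^{-t}\|g_t(z)\|_2$ by a factor $1/2$. So (8) has a unique bounded solution, and $\|g_t(z)\|_2\le t/2$.

Let $a_t$ and $b_t$ be the restrictions of $\pi_t$ to A-states and B-states. Let $\bar a$ and $\bar b$ be their averages over $[0,H]$.

**Lemma 3.** *For all rules $a$ and $b$, we have $\hat u(\bar a,b)\ge\hat u(a,\bar b)-1/H$.*

*Proof:* Put $\theta_t=t\,r(z)+g_t(z)$. Then $\frac d{dt}\Psi(\theta_t)=\pi_t^\top\dot\theta_t$, so (4) gives
$$\int_0^H(p-\pi_t)^\top\dot\theta_t\,dt\le\tfrac12\qquad\text{for all }p\in\mathcal I.$$
Take $p=a(z)$ and average over $z=(X,r)$. Then take $p=b(z)$ and average over $z=Y$. This gives
$$
\int_0^H[\hat u(a,b_t)-\hat u(a_t,b_t)]\,dt\le\tfrac12,\qquad\int_0^H[\hat u(a_t,b_t)-\hat u(a_t,b)]\,dt\le\tfrac12.
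$$
Add these inequalities and divide by $H$. ∎

#### 3) Evaluating the dynamics at one state

We define random estimates recursively. Set $U_0=0$ and, for $j\ge1$,
$$
G_j(t,z)=\sum_{l=1}^{j-1}\frac1{4^{j-l}}\sum_{i=1}^{4^{j-l}}\xi_{l,i},\qquad U_j(t,z)=\Pi\big(t\,r(z)+G_j(t,z)\big).\tag{9}
$$
The $\xi_{l,i}$ are independent. To generate one, draw an exponential variable $\tau$ of mean one. If $\tau>t$, return zero. Otherwise draw a transition $(z',d)$ from $z$ and return
$$
\xi_{l,i}=e^{\tau}\,d\odot\big(U_l(t-\tau,z')-U_{l-1}(t-\tau,z')\big).
$$
Each recursive evaluation uses fresh randomness.

**Lemma 4.** *For $j\ge1$, $t\in[0,H]$ and every state $z$,*
$$
\mathbb E\|G_j(t,z)-g_t(z)\|_2^2\le2^{-j}e^{3t}.
$$
*Computing $U_j(t,z)$ takes fewer than $10^j$ transitions.*

*Proof:* See Appendix C. ∎

**Algorithm 2.** On observing $X=x$:

1. Generate $r$ given $x$, and draw $t$ uniformly from $[0,H]$.
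2. Compute $U=U_{6H}(t,(x,r))$ by (9).
3. Pick resource $k$ with probability $U_k$.

**Theorem 3.** *Let $P$ be any law with $\mathbb E\|W\|_\infty^2\le\rho^2$. Algorithm 2 has weak loss at most $11\rho/H$ and makes at most $10^{6H}H(L+1)$ sampler calls in expectation. Consequently, for $0<\varepsilon\le\rho$, player A can play a random equiprobable mixture of $\lceil2\rho/\varepsilon\rceil$ pure strategies, with loss at most $\varepsilon$, using*
$$
2^{O(\rho/\varepsilon)}\log(2n)
$$
*calls in expectation. The implied constant is absolute.*

*Proof:* Generating the initial state, or any one transition, uses at most $L+1$ accepted samples. Lemma 4 then gives the bound on the calls.

Let $z=(x,r)$, $G=G_{6H}(t,z)$ and $\Delta=\|G-g_t(z)\|_2$. Then $\|U-\pi_t(z)\|_2\le\Delta$. For every $t$ and $z$,
$$
\mathbb E\{\Delta^2\}\le(e^3/64)^H\le3^{-H}\le H^{-2}.
$$

We must control the linear part of $\hat u$ without paying for $\|r\|_2$. The optimality condition of the projection is $(tr+G-U)^\top(\pi_t-U)\le0$. It implies
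$$
t\,r^\top(\pi_t-U)\le(U-G)^\top(\pi_t-U)\le(1+t/2+\Delta)\Delta.
$$
Thus $r^\top(\pi_t-U)\le\frac32\Delta+\Delta^2$ when $t\ge1$. When $t<1$, an event of probability $1/H$, this quantity is at most one. The collision term of $\hat u$ changes by at most $\Delta/2$.

Let $\tilde a(z)=\mathbb E\{U\mid z\}$. The preceding bounds show that, for every $b$,
$$
\hat u(\bar a,b)-\hat u(\tilde a,b)\le\frac3{2H}+\frac1{H^2}+\frac1H+\frac1{2H}\le\frac4H.
$$

The algorithm plays $\tilde a^\circ$. Combine the last display with Lemma 3 and two applications of (7). For all ordinary strategies $a$ and $b$, this gives
$$\tilde u(\tilde a^\circ,b)\ge\tilde u(a,\bar b)-7/H.$$
By (6),
$$
u(\tilde a^\circ,b)\ge u(a,\bar b)-\frac{7\sqrt2+1/4}{H}\ge F(a)-\frac{11}H.
$$
This bounds the weak loss. For the last claim, take $H=\lceil22\rho/\varepsilon\rceil$ and apply Lemma 1 with $K=\lceil2\rho/\varepsilon\rceil$. ∎

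The pure strategies in Theorem 3 are implicit: they are evaluated only at the observed value of $X$. The constants are large, and we do not propose Algorithm 2 as a practical method.

## IV. Converse Results

All rewards in this section lie in $[0,1]$, so $\rho=1$.

### A. Independent rewards

**Theorem 4.** *The following hold for independent rewards with known means.*

1. *For every $n$ there is a game in which loss at most $\varepsilon$, using mixtures of at most $K$ pure strategies, requires $K\ge\frac13\min\{n,1/\varepsilon\}$.*
2. *Every algorithm that uses at most $T$ samples has weak loss at least $10^{-3}/\sqrt T$ on some game with $n=2$.*

*Proof:* For part 1, let all rewards equal one. Then $F(a)=1-\frac12\max_ka_k$, and a pure strategy picks a fixed resource. A mixture of at most $K$ pure strategies loses at least $\frac1{2K}-\frac1{2n}$. So $1/K\le2\varepsilon+1/n$, which gives the claim.

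For part 2, take $\mathcal B=\{1\}$, $\mathcal C=\{2\}$ and $W_2=3/10$. Let $W_1$ equal $0,\frac12,1$ with probabilities $\beta,1-2\beta,\beta$, where
$$\beta=\tfrac13\pm\delta,\qquad\delta=\frac1{20\sqrt T}.$$
The two laws have the same means. If A picks resource 1 with probability $p$, then
$$
F(p)=\tfrac p2+\tfrac3{10}(1-p)-\tfrac12\mathbb E\max\{pW_1,\tfrac3{10}(1-p)\}.
$$
This concave function is affine on $[3/8,1]$, with slope $\pm3\delta/20$.

Let $p_\pm$ be the overall probability that the algorithm picks resource 1 under each law. By concavity, the two weak losses are at least $\frac{3\delta}{20}(1-p_+)$ and $\frac{3\delta}{20}(p_--\frac38)$.

The relative entropy between the laws of one sample is at most their $\chi^2$ divergence, which is
$$
\frac{8\delta^2}{1/3-\delta}+\frac{16\delta^2}{1/3+2\delta}\le80\delta^2.
$$
Pinsker's inequality gives $|p_+-p_-|\le\sqrt{40T\delta^2}<1/3$. Hence the weak losses sum to at least $\frac{3\delta}{20}\cdot\frac7{24}>2\cdot10^{-3}/\sqrt T$. ∎

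### B. Correlated rewards

**Theorem 5.** *For each integer $\ell\ge100$ there is a finite family of laws on $[0,1]^2$, all with the same marginals, that has the following property when $\mathcal A=\{1\}$ and $\mathcal B=\{2\}$. Suppose a procedure knows the family, observes $X$, and makes at most $2^\ell$ adaptive calls to the conditional sampler in expectation under each law. Then its weak loss exceeds $1/(100\ell)$ under some law in the family.*

*In particular, for $\varepsilon\le10^{-4}$, weak loss at most $\varepsilon$ requires more than $2^{\lfloor1/(100\varepsilon)\rfloor}$ expected calls in the worst case.*

Unconditional samples give no extra power here. The marginals are known, so each such sample can be simulated with one call.

*Proof:* We build a chain of layers in which good play requires A to know a hidden sign. The signs are visible only at one end of the chain.

*Construction.* Put $q=16\ell\,2^\ell$ and $N=16q^2$. For $i\in[0:2\ell]$, layer $i$ consists of the vertices $(i,j,c)$ with $j\in[1:N]$ and $c\in\{\pm1\}$. The family is indexed by arrays $\omega_{i,j}\in\{\pm1\}$ with $\omega_{0,j}=1$. The sign of a vertex is
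$$s(i,j,c)=c\,\omega_{i,j}.$$
Every layer therefore has $N$ vertices of each sign.

Let $w=1/(2\ell-\frac12)$. Draw $i\in[0:2\ell-1]$, giving probability $w/2$ to $i=0$ and probability $w$ to each other value. Then toss a fair coin and draw one vertex from each of layers $i$ and $i+1$:

- If the coin is *open*, the pair is uniform among pairs with equal signs.
- Otherwise, the pair is uniform among all pairs.

Player A holds the vertex in the even layer, and B holds the vertex in the odd layer. The marginals do not depend on $\omega$.

The *nominal* rewards are both $1/2$, except that resource 1 pays $(1+c)/2$ when A holds $(0,j,c)$. The actual rewards $W_1$ and $W_2$ are injective functions of A's vertex and B's vertex, respectively. We choose these functions independently of $\omega$, with values in $[0,1]$ that are within $\delta=1/(2000\ell)$ of the nominal rewards. Observing a reward is then the same as observing a vertex. Also, $u$ differs from the nominal utility $u^0$ by at most $\delta$.

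*Utility.* Put $\alpha=a_1-a_2$ and $\beta=b_1-b_2$. When A is outside layer 0, its nominal payoff is $\frac38-\frac18\alpha\beta$.

On layer 0, the choice $\alpha=s$ is weakly dominant for $u^0$, so we may assume that A makes it. The payoff there is $\frac34-\frac\beta4$ if $s=1$, and $\frac38+\frac\beta8$ if $s=-1$. In both cases, the part that depends on $\beta$ is $-\frac\beta4\cdot\frac{1+3s}4$.

For even $i\ge2$, let $m_i$ and $\nu_i$ be the averages of $\alpha$ and $s\alpha$ over layer $i$. Put $m_0=1/4$ and $\nu_0=3/4$, the corresponding averages for the function $(1+3s)/4$. Given that B holds $y$ and A is in an adjacent layer $i$, the relevant function of A's vertex has mean $m_i+\frac12s(y)\nu_i$. Therefore, for a constant $C$,
$$
u^0(a,b)=C-\frac w8\sum_{i\text{ odd}}\ \frac1{2N}\sum_{y\in\text{layer }i}\beta(y)\Big[m_{i-1}+m_{i+1}+\frac{s(y)}2(\nu_{i-1}+\nu_{i+1})\Big].\tag{10}
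$$

The choice $\alpha=(-1)^{i/2}(1+3s)/4$ on even layers $i\ge2$ makes every bracket zero. It therefore guarantees $C$.

Against an arbitrary $a$, let B use $\beta=(-1)^{(i-1)/2}s$ on each odd layer $i$. Then (10) telescopes to $C-\frac w{16}(\frac34-(-1)^\ell\nu_{2\ell})$. Returning to the actual rewards, we conclude that
$$
f^{\rm opt}-F(a)\ge\frac w{16}\Big(\frac34-(-1)^\ell\nu_{2\ell}\Big)-2\delta.\tag{11}
$$

*Information.* Let $\omega$ be uniform, and let $o$ be an independent uniform vertex of layer $2\ell$. We use the following lemma.

**Lemma 5.** *If a procedure receives $o$, makes at most $q$ calls, and outputs $\hat\alpha\in[-1,1]$, then $|\mathbb E\{s(o)\hat\alpha\}|\le1/4$.*

*Proof:* See Appendix D. ∎

Encode the choice of the procedure in the theorem as $\hat\alpha=1$ for resource 1 and $\hat\alpha=-1$ for resource 2. For the strategy it induces, the average of $\nu_{2\ell}$ over $\omega$ equals $\mathbb E\{s(o)\hat\alpha\}$.

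Player A is in layer $2\ell$ with probability $w\ge1/(2\ell)$. Conditioned on this event, the expected number of calls is at most $2\ell\,2^\ell=q/8$. Modify the procedure to output zero if it attempts more than $q$ calls. By Markov's inequality, this changes $\mathbb E\{s(o)\hat\alpha\}$ by at most $1/8$.

Lemma 5 now gives $|\mathbb E\{\nu_{2\ell}\}|\le3/8$. By (11), the weak loss averaged over $\omega$ is at least
$$
\frac3{256\,\ell}-\frac1{1000\,\ell}>\frac1{100\,\ell}.
$$
Some $\omega$ attains at least this average. ∎

In this family, the density ratio on a pair of adjacent layers drawn with probability $p$ is at most $3/(2p)$. Hence $\rho_*^2=3\ell$ is admissible in Theorem 2. With the stronger access assumed there, $O(\ell^3)$ samples achieve loss $1/(100\ell)$. The two ways of describing a correlated law to player A are thus exponentially far apart.

## V. Conclusions

For independent rewards in $[0,1]$ with known means, accuracy $\varepsilon$ takes $\Theta(1/\varepsilon^2)$ samples and $\Theta(\min\{n,1/\varepsilon\})$ threshold strategies in the worst case. Independence can be dropped entirely if general pure strategies are allowed. With only a conditional sampler, the worst-case cost for two resources is then $2^{\Theta(1/\varepsilon)}$, and additional resources multiply our upper bound by $O(\log n)$. We have not determined the constant in the exponent or the best joint dependence on $n$ and $\varepsilon$. Games with several privately informed opponents are not covered.

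## Appendix A: Proof of Lemma 1

Represent each run, including the answers of any sampler, as a Borel function of $x$ and an independent uniform seed. For each $x$, sort the $K^2$ outputs by resource index. Draw $I$ uniformly from $[1:K]$. The $j$-th pure strategy picks the entry in position $(j-1)K+I$.

Let $a'(x)$ be the empirical distribution of all $K^2$ outputs. Then
$$\mathbb E\{\hat a(x)\}=\mathbb E\{a'(x)\}=a(x),\qquad\mathbb E\|a'(x)-a(x)\|_2\le1/K.$$
Resource $k$ occupies $K^2a'_k(x)$ consecutive positions. The number of these that are selected differs from $Ka'_k(x)$ by at most one. Hence $\mathbb E\|\hat a(x)-a(x)\|_\infty\le2/K$.

For every $b$,
$$
u(a,b)-u(\hat a,b)\le\mathbb E_W\{W^\top(a-\hat a)(X)\}+\tfrac12\mathbb E_W\{\|W\|_\infty\|(\hat a-a)(X)\|_\infty\}.
$$
The right side does not depend on $b$. Its mean over the seeds and $I$ is at most $\rho/K$. ∎

## Appendix B: Proof of Lemma 2

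Define the mass of a set $S\subseteq[1:n]$ as $\sum_{k\in S}\bar z_k$. Start from the partition into singletons. While there are at least $K$ groups, merge the two lightest. Every merged group has mass at most $2\|\bar z\|_1/K$, and no merge occurs if $K>n$. At most $K-1$ groups remain.

Consider the polytope of probability vectors $w$ for which $\sum_tw_tz_t$ gives each group the same mass as $\bar z$ does. It is defined by non-negativity and at most $K$ linear equations, and it contains the uniform vector.

Start from the uniform vector. If the current support has more than $K$ elements, some non-zero direction within that support preserves all the equations. The line in this direction meets the polytope in a segment. Move to one of its two endpoints, with probabilities that preserve the mean. Each move shrinks the support, so the process ends after at most $T$ moves.

At the end, the coordinate of a singleton group equals $\bar z_k$. Any other coordinate is at most the mass of its group. ∎

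## Appendix C: Proof of Lemma 4

We prove the error bound by induction, together with
$$
\mathbb E\|U_l(t,z)-\pi_t(z)\|_2^2\le2^{-l}e^{3t}.\tag{12}
$$
Inequality (12) holds for $l=0$. For $l\ge1$, it follows from the bound on $G_l$, because $\Pi$ is 1-Lipschitz. Assume (12) for all $l<j$.

The factor $e^\tau$ cancels the density of $\tau$. So the means in (9) telescope:
$$
\mathbb E\{G_j(t,z)\}=\int_0^t\mathbb E\{d\odot U_{j-1}(s,z')\}\,ds.
$$
By (8) and (12), the squared bias is at most
$$
\Big(\frac12\int_0^t2^{-(j-1)/2}e^{3s/2}\,ds\Big)^2\le\frac29\,2^{-j}e^{3t}.
$$

Comparing both $U_l$ and $U_{l-1}$ with $\pi_{t-\tau}$ gives
$$
\mathbb E\|\xi_{l,i}\|_2^2\le\frac14\int_0^te^{\tau}\cdot2\big(2^{-l}+2^{-l+1}\big)e^{3(t-\tau)}\,d\tau\le\frac34\,2^{-l}e^{3t}.
$$
By independence, the total variance of $G_j$ is at most
$$
\frac34e^{3t}\sum_{l=1}^{j-1}4^{-(j-l)}2^{-l}\le\frac34\,2^{-j}e^{3t}.
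$$
Since $\frac29+\frac34<1$, the induction is complete.

Let $C_j$ be the largest number of transitions used to compute $U_j$. Then $C_0=0$. If $C_l\le10^l-1$ for all $l<j$, then
$$
C_j\le\sum_{l=1}^{j-1}4^{j-l}(1+C_l+C_{l-1})\le1.1\cdot10^j\sum_{i\ge1}(0.4)^i<10^j.
$$
Since $C_j$ is an integer, $C_j\le10^j-1$. ∎

## Appendix D: Proof of Lemma 5

Fix the internal randomness of the procedure. Inputs outside the common support receive an answer that does not depend on $\omega$, so we ignore them.

A call at a vertex works as follows. It selects an adjacent layer, with probabilities that do not depend on $\omega$, and tosses a fresh fair coin. If the coin is open, it returns a uniform vertex of that layer with the same sign as the input. Otherwise it returns a uniform vertex of that layer. The procedure sees the answer but not the coin.

Call $(i,j)$ the *site* of the vertex $(i,j,c)$. Each call adds an edge between the site of its input and the site of its answer. Before any given answer, at most $2q$ sites have appeared, counting the site of $o$. The index $j$ of that answer is uniform given the past. So, with probability at least $1-2q^2/N=7/8$, every answer has a new site. In that case the edges form a forest.

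Condition on $\omega$, $o$ and the whole transcript of inputs and answers. The joint probability factors over the calls, so the coins remain independent. A call whose endpoints have opposite signs is closed. Any other call is open with probability
$$
\frac{1/(2N)}{1/(2N)+1/(4N)}=\frac23.
$$
In a forest with at most $q$ edges, there are at most $q$ simple paths from the site of $o$ to sites in layer 0. Each has at least $2\ell$ edges. Let $\mathcal E$ be the event that the open component of the site of $o$ meets layer 0. For $\ell\ge100$,
$$
\Pr(\mathcal E)\le\tfrac18+q\,(2/3)^{2\ell}=\tfrac18+16\ell\,(8/9)^\ell\le\tfrac14.
$$

Now condition instead on $o$, the transcript and the coins. These determine $\mathcal E$ and $\hat\alpha$. The array $\omega$ is then uniform among those that give equal signs to the endpoints of every open call. Outside $\mathcal E$, negating $\omega$ on the open component of the site of $o$ preserves these constraints and leaves layer 0 unchanged. It also reverses $s(o)$. Hence $s(o)$ has conditional mean zero outside $\mathcal E$, and
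$$|\mathbb E\{s(o)\hat\alpha\}|\le\Pr(\mathcal E)\le1/4.\qquad∎$$
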